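# Estimating Very Small Significance Levels of Data Dependencies: Tractable and Hard Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

The significance of a probabilistic dependency $pdep(X,Y)$ is the fraction of permutations of $Y$ that give a dependency at least as strong. In a table of $N$ records it is often exponentially small. We give a randomized algorithm that estimates it with relative error $1/N$ in time $N^{O(\log^2N)}$, however small it is and however many values the fields have. The guarantee holds under three assumptions: $Y$ has bounded entropy, $pdep(X,Y)$ is bounded away from 1, and no value of $X$ covers more than a sufficiently small constant fraction of the records. If any one of them is dropped, even approximation within a factor $2^{N^c}$ is NP-hard, for some $c>0$. The guarantee also holds for sufficiently weak dependencies when $Y$ has two frequent values and $X$ is not nearly constant.

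## 1 Introduction

A system that searches a database for dependencies has to decide which of its findings could be due to chance. Piatetsky-Shapiro and Matheus (1993) studied this question for the measure *pdep*, whose normalized form is the $\tau$ of Goodman and Kruskal (1954). They defined significance by randomly permuting the target field, found the mean of *pdep* under permutation, and used it to define a corrected measure $\mu$. A recent comparison of dependency measures recommends the nonnegative part of $\mu$ for practical use (Parciak et al 2024).

The significance level itself they found too expensive to compute, and they used the $\chi^2$ test instead. They also reported that in their databases $\tau$ seldom exceeded 0.05, even when the significance was extreme. The case of interest is thus a weak dependency far out in the tail of the permutation distribution.

Existing methods do not handle this case when both fields have many values. Sampling permutations takes about $1/p$ trials to estimate a level $p$. The network algorithm (Mehta and Patel 1983) keeps track of residual totals, and its number of states can be exponential in a power of $N$. The faster exact methods of Abraham (2026) have an exponent that grows with the dimensions of the table. Limit laws (Light and Margolin 1971) and curves fitted to four moments (Zhou et al 2009) do not bound the relative error in the far tail.

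There are also strong algorithms for counting tables with given margins (Barvinok et al 2010), including tables with bounds on the cells (OpenAI 2026), but they do not impose a quadratic threshold. The closest result we know is that of Barvinok and Soberón (2016). When the values of $X$ are equally frequent, it approximates the moment generating function of $N\cdot pdep$ near zero in quasi-polynomial time. It does not give tail probabilities.

In this paper we estimate the permutation significance with small relative error, at a cost that does not depend on its size, under the assumptions of Theorem 1. The threshold is kept exact, and ties are counted. This matters, because moving a threshold by one percent can change the answer by a factor exponential in $N$.

The proof has two parts. A maximum principle shows that, under our assumptions, the tail of $N\cdot pdep$ falls at a bounded exponential rate. We then show that any tail with this property can be covered by simple sets of permutations, whose weights can be summed by dynamic programming.

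The second part uses the random-cluster coupling (Fortuin and Kasteleyn 1972, Edwards and Sokal 1988), the covering estimator of Karp, Luby and Madras (1989), and Dyer's (2003) idea of correcting a rounded dynamic program by sampling. Our addition is to grow the clusters until a conditional mean reaches the desired level. As a result, we need no bound on the mixing time of a Markov chain.

These results concern worst-case complexity. The constants are large, and we do not claim that the algorithm is practical as it stands.

## 2 The Significance of a Dependency

Consider $N\ge2$ records with nominal fields $X$ and $Y$; $X$ may be a combination of several fields. Let $x_i>0$ records have $X=i$, let $y_j>0$ have $Y=j$, and let $n_{ij}$ have both. We call the records with $X=i$ *group* $i$. Put

$$T=N\cdot pdep(X,Y)=\sum_{i,j}\frac{n_{ij}^2}{x_i},\qquad pdep(Y)=\sum_j\frac{y_j^2}{N^2}.$$

Then $0\le T\le N$, and changing the $Y$ value of one record changes $T$ by at most 2. Expanding the square gives

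$$pdep(X,Y)-pdep(Y)=\sum_i\frac{x_i}{N}\sum_j\Big(\frac{n_{ij}}{x_i}-\frac{y_j}{N}\Big)^2. \tag{1}$$

> Definition 1. A *labeling* assigns $Y$ values to the records, using value $j$ exactly $y_j$ times. For a uniformly random labeling, let
> $$p(t)=\Pr(T\ge t).$$
> The *significance* of a table is $p(t)$ at its observed value of $T$.

For fixed margins, $\tau$ and $\mu$ are increasing functions of $T$ whenever they are defined, so they have the same significance. The $\chi^2$ test can give a very different answer, as Table 1 shows.

Table 1: Two frequent values and $N/5$ values that occur twice

```
         Y = 1      2      N/10 values   N/10 values
X = 1      0.15N  0.15N      2 ... 2       0 ... 0
X = 2      0.15N  0.15N      0 ... 0       2 ... 2
```

Here $\chi^2=0.4N$ on $0.2N+1$ degrees of freedom, so the $\chi^2$ level is exponentially small. The gain (1) is $0.8/N$, which is below its permutation mean of about $0.82/N$.

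Let $\xi=\max_i x_i/N$. Let $\rho$ be the second largest of the frequencies $y_j/N$, or zero if $Y$ is constant. Let $H(Y)$ be the entropy of these frequencies. Logarithms are natural, and thresholds are rational numbers in $[0,N]$ with polynomially many bits.

**Theorem 1.** For every $\delta\in(0,1)$ there are a constant $\xi_0>0$ and a randomized algorithm with the following property. Suppose that the margins and the threshold $t$ satisfy one of these conditions:

- (a) $t/N-pdep(Y)\le\rho^2(1-\xi)-\delta$.
- (b) $H(Y)\le1/\delta$, $\ t/N\le1-\delta$, and $\xi\le\xi_0$.
- (c) $H(Y)\le1/\delta$, $\ p(t)>0$, and $t/N$ is outside an exceptional set of measure at most $\delta$, determined by $\delta$ and the margins.

Then, with probability at least $3/4$, the algorithm returns $\hat p$ with
$$|\hat p-p(t)|\le p(t)/N.$$
Its running time is $N^{O(\log^2N)}$. The time is polynomial if, in addition, at most $1/\delta$ values of $Y$ have frequency above $N^{-\delta}$. The constants depend only on $\delta$.

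For example, suppose that the two commonest values of $Y$ each cover 30% of the records, and no value of $X$ covers more than 10%. Then every table with $\tau\le0.05$ satisfies (a) with $\delta=0.03$, whatever the other frequencies are. Condition (b) allows strong dependencies, and condition (c) assumes nothing about $X$.

### 2.1 Regular thresholds

The algorithm uses only one property of the threshold.

> Definition 2. Let $\lambda\ge1$ be an integer. A threshold $t$ is *$\lambda$-regular* if
> $$p(t-s)\le N^{\lambda}e^{\lambda s}\,p(t)\qquad\text{for all }s\ge0. \tag{2}$$

Taking $s=t$ shows that $p(t)>0$. The definition still allows $p(t)$ to be exponentially small.

**Theorem 2.** For every $\lambda$ there is $q_\lambda\in(0,1)$ with the following property. Let $0<q\le q_\lambda$, and let $F$ be the number of values of $Y$ with frequency above $q$. If $t$ is $\lambda$-regular, then $p(t)$ can be estimated with relative error $1/N$, with probability at least $3/4$, in time
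$$N^{O\left(1+F+(\log N/\log(1/q))^2\right)}.$$
The constant depends only on $\lambda$.

We prove Theorem 2 in Appendix A. The next section shows that the thresholds in Theorem 1 are regular.

## 3 Mixed Tables

A tail can drop abruptly near a local maximum of $T$. The following condition excludes this.

> Definition 3. Let $0<a<1$. A table is *$a$-mixed* if there are two values $j\ne j'$ such that the groups in
> $$I=\{i:\ n_{ij}\ge ax_i\ \text{ and }\ n_{ij'}\ge ax_i\}$$
> still contain at least $aN$ records after the largest of them is removed.

**Theorem 3.** For every $a\in(0,1)$ there is $\lambda$ with the following property. If every table with the given margins and with $T<t$ is $a$-mixed, then $t$ is $\lambda$-regular.

Proof: Choose $\beta\ge4/a$ so that $e^{-\beta a^2/4}\le a^6/2$. Give each table $n$ with the given margins the weight
$$w(n)=\Pr(n)\,e^{\beta T(n)}.$$
Recall that $\Pr(n)$ is proportional to $1/\prod n_{ij}!$. Let $\mathcal A$ be the set of tables with $T<t$, and $\mathcal B$ the set with $t\le T<t+4$. We will bound $w(\mathcal A)$ in terms of $w(\mathcal B)$.

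A *move* is a tuple $(i,i',j,j')$ with $i\ne i'$ and $j\ne j'$. Its direction $\Delta$ is $+1$ in cells $(i,j)$ and $(i',j')$, and $-1$ in cells $(i,j')$ and $(i',j)$. Its length is
$$d=\lceil a\sqrt x/2\rceil,\qquad\text{where }x=\min(x_i,x_{i'}).$$
Its mass is $x_ix_{i'}y_jy_{j'}/N^4$. The masses sum to at most 1, and none of these quantities depends on the table.

Take $n\in\mathcal A$, with $j,j',I$ as in Definition 3, and take distinct $i,i'\in I$. For integers $k$ with $|k|\le d-1$, the four affected cells of $n+k\Delta$ exceed $ax/2$. Hence $n+k\Delta$ is a table for $|k|\le d$.

Put $f(k)=\log w(n+k\Delta)$. The second difference of $\log c!$ at $c$ is $\log(1+1/c)\le1/c$. Therefore, for $|k|\le d-1$,

$$f(k+1)-2f(k)+f(k-1)\ \ge\ 4\beta\Big(\frac1{x_i}+\frac1{x_{i'}}\Big)-\frac{8}{ax}\ \ge\ \frac{2\beta}{x}.$$

Exchanging $j$ and $j'$ reverses $\Delta$. Order them so that $f(1)\ge f(-1)$, and call the resulting move *useful* for $n$. Then $f(k)-f(0)\ge\beta k^2/x$ for $0\le k\le d$. In particular, $f(d)-f(0)\ge\beta a^2/4$.

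One step changes $T$ by at most 4. So the path from $n$ to $n+d\Delta$ either ends in $\mathcal A$ or visits $\mathcal B$. In both cases

$$w(n)\le\frac{a^6}{2}\,w(n+d\Delta)\,[n+d\Delta\in\mathcal A]+\sum_{k=1}^{d}w(n+k\Delta)\,[n+k\Delta\in\mathcal B], \tag{3}$$

where brackets denote indicators.

Definition 3 gives $\sum_{i\ne i'\in I}x_ix_{i'}\ge a^2N^2$ and $y_j,y_{j'}\ge a^2N$. The useful moves for $n$ therefore have total mass at least $a^6$. Multiply (3) by the mass of the move, and sum over $n\in\mathcal A$ and its useful moves. For a fixed move and a fixed $k$, the map $n\mapsto n+k\Delta$ is injective. Since $d\le N$, we obtain
$$a^6\,w(\mathcal A)\le\tfrac12a^6\,w(\mathcal A)+N\,w(\mathcal B).$$
Thus $w(\mathcal A)\le2a^{-6}Ne^{\beta(t+4)}p(t)$, and
$$p(t-s)\le p(t)+e^{-\beta(t-s)}w(\mathcal A)\le\big(1+2a^{-6}e^{4\beta}N\big)\,e^{\beta s}\,p(t).$$
As $N\ge2$, this implies (2) for a $\lambda$ depending only on $a$. End of Proof.

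**Proof of Theorem 1.** We show that in each case $t$ is $\lambda$-regular, with $\lambda$ depending only on $\delta$. Theorem 2 with $q=q_\lambda$ then gives the first time bound, since $F\le1/q$. Taking $q=\min(q_\lambda,N^{-\delta})$ gives the second.

(a) Put $a=\delta/2$, and let $j,j'$ be the two commonest values. Suppose that some table with $T<t$ is not $a$-mixed. Its gain (1) is nonnegative, so (a) implies $a<\rho\le1/2$. The groups outside $I$ hold at least a fraction $1-\xi-a$ of the records. In each of them the inner sum in (1) is at least $(\rho-a)^2$. The gain is therefore at least
$$(\rho-a)^2(1-\xi-a)\ \ge\ \rho^2(1-\xi)-\tfrac54a.$$
This contradicts (a), so Theorem 3 applies.

(b) Put $m=e^{4/\delta^2}$ and $a=\xi_0=\delta/(6m^2)$. At most $m$ values have frequency at least $1/m$. The other values have total frequency at most $H(Y)/\log m\le\delta/4$.

Take a table with $T<t$. Summing over ordered pairs of distinct values of the first kind, and using convexity of the square, we get
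$$\sum_{j\ne j'}\sum_i\frac{x_i}{N}\,\frac{n_{ij}n_{ij'}}{x_i^2}\ \ge\ (1-\delta/4)^2-T/N\ \ge\ \delta/2.$$
Some pair contributes at least $3a$. For this pair, the groups outside $I$ contribute at most $a$, so the groups in $I$ contain at least $2aN$ records. Since $\xi\le a$, the table is $a$-mixed, and Theorem 3 applies.

(c) There are at most $e^{NH(Y)}$ labelings. So the nondecreasing function $-\log p$ lies between 0 and $N/\delta$ wherever it is finite. Suppose that $p(t)>0$ and $t$ is not $\lambda$-regular. Then this function increases by more than $\lambda s$ on some interval $[t-s,t]$ with $s>0$.

Any disjoint family of such intervals has total length at most $N/(\delta\lambda)$. By the Vitali covering lemma, the irregular thresholds lie in a set of measure at most $5N/(\delta\lambda)$. Take $\lambda=\lceil5/\delta^2\rceil$. End of Proof.

## 4 Hard Cases

None of the three assumptions in condition (b) can be dropped, even when the threshold comes from an observed table. Classes (ii) and (iii) below also show that weakness of the dependency is not sufficient by itself.

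**Theorem 4.** There is $c>0$ such that, for every fixed $\eta>0$, approximating the significance within a factor $2^{N^c}$ is NP-hard on each of these classes of tables:

- (i) $H(Y)\le1$ and $\xi\le\eta$.
- (ii) $pdep(X,Y)\le\eta$ and $\xi\le\eta$.
- (iii) $H(Y)\le1$, $\ pdep(X,Y)\le2/3$, and $pdep(X,Y)-pdep(Y)\le\eta$.

Proof: In 3-Partition we are given integers $a_1,\dots,a_{3n}$ strictly between $B/4$ and $B/2$, with sum $nB$. We must decide whether they split into $n$ sets of sum $B$. This is NP-complete with the numbers written in unary (Garey and Johnson 1979).

Put $f=10n^2B$ and $L=(n+1)f+1$. Form a packing problem with these distinguishable items:

- $3n$ items of sizes $La_i$;
- $n$ *plugs* of size $LB+f$;
- $(n+1)f$ *fillers* of size 1.

There are $n$ small bins of size $LB+f$ and one large bin of size $nLB+(n+1)f$. Let $Q$ be the number of packings that fill every bin exactly. One packing is known in advance: put a plug in each small bin and everything else in the large bin.

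There are fewer than $L$ fillers. So a small bin without a plug must hold exactly $f$ fillers, together with items whose $a_i$ sum to $B$. Let $A_k$ be the number of ways to give $f$ fillers to each of $k$ specified bins. It increases with $k\le n$, and $A_n/A_{n-1}=\binom{2f}{f}\ge2^f$.

If the 3-Partition instance is solvable, then $Q\ge A_n$. Otherwise every packing has a plug in some small bin, and
$$Q\le(n+1)^{4n}A_{n-1}\le2^{-f/2}A_n.$$

Now double all sizes. Turn the items into groups and the bins into $Y$ values, and call these groups and values *old*. The known packing gives a table with some number $N_0$ of records. Put $G=4N_0^2$, and extend the table in one of three ways.

(i) Add $G$ groups of size $G$. Give half of these groups one new value and the other half a second new value. The observed $T$ is $N$. A labeling reaches it exactly when every group is constant. The new groups then use up the new values, so there are $Q\binom{G}{G/2}$ such labelings.

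(ii) Add the same groups, but give every new record its own value. The observed $T$ is $N_0+G$. In any labeling the new groups contribute at least $G$ and less than $G+1$. The old groups contribute $N_0$ if they are all constant, and at most $N_0-1$ otherwise. A constant old group has at least two records, so it uses an old value. Hence exactly $Q\,(G^2)!$ labelings reach the observed value.

(iii) Add one group of size $G$, divided equally between two new values. The observed $T$ is $N_0+G/2$. If a labeling gives old values to $u>0$ records of the new group, that group contributes at most $G/2-u/2+u^2/G<G/2$. Hence exactly $Q\binom{G}{G/2}$ labelings reach the observed value.

For large instances these tables belong to the stated classes. In each case the significance is $Q$ times a factor computable in polynomial time, and $N\le f^{O(1)}$. An approximation within a factor $2^{f/5}$ decides the instance. End of Proof.

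## 5 Summary

We have shown that a very small significance level need not be hard to estimate. At any regular threshold, the permutation significance of *pdep*, $\tau$ and $\mu$ can be estimated with relative error $1/N$ in quasi-polynomial time. This covers the weak dependencies of condition (a), the imperfect dependencies of condition (b), and most thresholds for any target of bounded entropy. Removing any one assumption from condition (b) makes the problem NP-hard.

The algorithm is polynomial when the target has boundedly many common values and all its other values are polynomially rare. We do not know whether polynomial time is possible under the conditions of Theorem 1 alone.

## A Analysis of the Algorithm

This appendix proves Theorem 2. We first attach to each labeling a random *sketch* that grows with time. We show that almost every labeling in the tail has, at some time, a sketch that predicts its value of $T$ well enough for our purposes. We then sum the weights of such sketches and sample from them.

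Fix a $\lambda$-regular threshold $t$, and write $p=p(t)$. Put
$$\Theta=\lambda+1,\qquad q_\lambda=(2e\,\Theta\,e^{4\lambda})^{-2}.$$
Let $D$ be the least positive integer such that
$$e^{4\lambda+1}N^{\lambda+1}q^{D/2}\le\frac1{100N}, \tag{4}$$
and put
$$W=\big\lceil12\Theta D+\log\big(200(N+1)^{\lambda+5}\big)\big\rceil.$$
Then $D=O(1+\log N/\log(1/q))$, and both $D$ and $W$ are $O(\log N)$. Implied constants depend only on $\lambda$. Call a value $j$ *frequent* if $y_j>qN$, and *rare* otherwise.

We will use the following *swapping fact*. Place distinct tokens uniformly at random on the same number of positions. Fix some of the tokens and distinct target positions for them, and swap these tokens into their targets one at a time. The result is uniform among the placements that have these tokens on their targets. This holds because the procedure commutes with renaming the other tokens.

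### A.1 Sketches

Let $\sigma$ be a uniformly random labeling. Give each unordered pair of records in group $i$ an exponential clock of rate $2/x_i$. The clocks are independent of each other and of $\sigma$.

At time $\theta\ge0$, link two records if their clock has rung and they have the same rare value. The connected components of the records with rare values are called *blocks*. Each block lies in one group and has one value. The *sketch* $S_\theta$ specifies:

1. which records have frequent values, and what these values are;
2. the partition of the other records into blocks;
3. the number $b_{j\ell}$ of blocks of size $\ell$ with value $j$, for each rare $j$ and each $\ell$.

A sketch is *small* if all its blocks have size at most $D$. Let $\Omega(S)$ be the set of labelings consistent with a sketch $S$. They are obtained from any one of them by permuting the values among blocks of equal size. Define the weight
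$$w_\theta(S)=E\big[e^{\theta T};\ S_\theta=S\big].$$

**Lemma 2.1:** The quantity $e^{\theta T(\sigma)}\Pr(S_\theta=S\mid\sigma)$ is the same for all $\sigma\in\Omega(S)$.

Proof: Let $\kappa_i(\ell)$ be the sum of $(e^{2\theta/x_i}-1)^{\#\text{edges}}$ over the connected graphs on $\ell$ labeled vertices, with $\kappa_i(1)=1$. Let $T_{\rm rare}(\sigma)$ be the sum of the clock rates of the pairs with equal rare values. Summing over the link graphs whose components are the given blocks, we get
$$\Pr(S_\theta=S\mid\sigma)=e^{-\theta T_{\rm rare}(\sigma)}\prod_i\ \prod_{\text{blocks }B\text{ in group }i}\kappa_i(|B|).$$
Moreover,
$$T-T_{\rm rare}=\sum_i\Big(1+\frac2{x_i}\sum_{j\text{ frequent}}\binom{n_{ij}}2\Big), \tag{5}$$
and this is determined by $S$. Q.E.D.

Let $\bar m(S)$ be the mean of $T$ over $\Omega(S)$. For the computation we need a rounded version. Put $\omega_i=\lfloor N^2/x_i\rfloor/N^2$, and let $m(S)$ be the mean of $\sum_{i,j}\omega_in_{ij}^2$ over $\Omega(S)$. Since $\sum n_{ij}^2\le N^2$,
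$$\bar m(S)-1\le m(S)\le\bar m(S).$$

**Lemma 2.2:** For every small sketch $S$ and every $\theta\ge0$,
$$w_\theta(S)\le(N+1)^3\,e^{\theta(m(S)+5D)}\,\Pr\big(S_\theta=S,\ T\ge m(S)-5D\big). \tag{6}$$

Proof: Start from a uniform element of $\Omega(S)$. Shuffle the blocks of each size by the Fisher–Yates procedure, with choices independent of the starting point. This gives a path of at most $N$ labelings. Each of them is uniform on $\Omega(S)$, and the last is independent of the first. A step changes at most $2D$ records, so it changes $T$ by at most $4D$.

Apply Markov's inequality to $T$ and to $N-T$. It shows that each of the events $T\le\bar m+1$ and $T\ge\bar m-1$ has probability at least $1/(N+1)$ on $\Omega(S)$. So with probability at least $(N+1)^{-2}$ the path starts in the first event and ends in the second. Such a path contains a labeling with $|T-\bar m|\le4D$.

By the union bound, at least a fraction $(N+1)^{-3}$ of $\Omega(S)$ has $|T-m(S)|\le5D$. By Lemma 2.1, these labelings carry the same fraction of $w_\theta(S)$. This gives (6). Q.E.D.

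**Lemma 2.3:** If a single clock changes a sketch $S$ into a small sketch $S'$, then $|m(S')-m(S)|\le9D$.

Proof: Two blocks $B_1,B_2$ with the same value $j$ have merged, and $|B_1|+|B_2|\le D$. Let $\Omega^*$ be the set of labelings in $\Omega(S)$ that give both blocks the value $j$. It is also the set of labelings in $\Omega(S')$ that give their union the value $j$.

By the swapping fact, two block swaps turn a uniform element of $\Omega(S)$ into a uniform element of $\Omega^*$. One block swap does the same for $\Omega(S')$. In either case at most $2D$ records change. Hence $|\bar m(S')-\bar m(S)|\le8D$, and rounding adds at most 1. Q.E.D.

### A.2 Covering the Tail

Put $R=100\,\Theta N^5$, and let $\theta_r=r\Theta/R$ for $0\le r\le R$. A *level* is an integer $k$ with $\lfloor t\rfloor\le k\le N$.

> Definition 4. A sketch $S$ *fits* $(k,r)$ if it is small, $m(S)\ge k-W$, and either $r=0$ or $m(S)\le k$.

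**Lemma 2.4:** The probability that $T\ge t$ and that no $S_{\theta_r}$ fits $(\lfloor T\rfloor,r)$ is at most $3p/(100N)$.

Proof: We bound three bad events, each intersected with $\{T\ge t\}$.

*Two clocks ring in the same interval $(\theta_{r-1},\theta_r]$.* There are fewer than $N^2$ clocks, each with density at most 1, and they are independent of $T$. The probability is at most
$$p\,N^4\Theta/R=p/(100N).$$

*The sketch $S_\Theta$ is not small.* Then some group contains a tree on $D+1$ records whose clocks have all rung and whose records share a rare value. Group $i$ contains
$$\binom{x_i}{D+1}(D+1)^{D-1}\le(ex_i)^{D+1}$$
trees of this size. The clocks of a given tree have all rung with probability at most $(2\Theta/x_i)^D$. Its records share a rare value with probability at most $\sum_{j\text{ rare}}(y_j/N)^{D+1}\le q^D$.

Given that they all have value $j$, the swapping fact shows that $T\ge t$ has probability at most $p(t-4(D+1))$. By (2), the choice of $q_\lambda$, and (4), the total is at most
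$$eN(2e\Theta q)^D\,N^\lambda e^{4\lambda(D+1)}\,p\ \le\ e^{4\lambda+1}N^{\lambda+1}q^{D/2}\,p\ \le\ \frac{p}{100N}.$$

*The sketch $S_\Theta$ is small and $m(S_\Theta)<\lfloor T\rfloor-W$.* Fix a level $k$ and an integer $u\ge W$. Let $\mathcal S$ be the set of small sketches with $k-u-1\le m(S)<k-u$. By (6), the inequality $k>t-1$, and (2),

$$\begin{aligned}
\Pr(\lfloor T\rfloor=k,\ S_\Theta\in\mathcal S)
&\le e^{-\Theta k}\sum_{S\in\mathcal S}w_\Theta(S)\\
&\le(N+1)^3\,e^{\Theta(5D-u)}\,p(t-u-5D-2)\\
&\le(N+1)^{\lambda+3}\,e^{12\Theta D-u}\,p.
\end{aligned}$$

The last step uses $\Theta=\lambda+1$. Summing over $k$ and $u$ gives at most
$$2(N+1)^{\lambda+4}e^{12\Theta D-W}p\le p/(100N).$$

Now suppose that $T\ge t$ and none of the three events occurs. Put $k=\lfloor T\rfloor$. Blocks only grow, so all sketches up to time $\Theta$ are small. There is a first $r$ with $m(S_{\theta_r})\ge k-W$. If $r=0$, this sketch fits. Otherwise it differs from $S_{\theta_{r-1}}$ by one clock, and Lemma 2.3 gives
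$$m(S_{\theta_r})\le k-W+9D\le k.$$
So it fits in this case too. Q.E.D.

Define the total weight of the cover by
$$Z=\sum_{k,r}e^{-\theta_rk}\sum_{S\text{ fits }(k,r)}w_{\theta_r}(S). \tag{7}$$

**Lemma 2.5:** $Z\le N^{O(1)}p$.

Proof: If $S$ fits $(k,r)$, then $\theta_r(m(S)-k)\le0$ and $m(S)\ge t-1-W$. Summing (6), we get
$$Z\le(R+1)(N+1)^4\,e^{5\Theta D}\,p(t-1-W-5D).$$
Now apply (2), and recall that $D$ and $W$ are $O(\log N)$. Q.E.D.

### A.3 Computing the Weights

**Lemma 2.6:** In time $N^{O(F+D^2)}$ we can compute $Z$ and draw $(k,r,S)$ with probability $e^{-\theta_rk}w_{\theta_r}(S)/Z$, up to exponentially small numerical error.

Proof: Fix $k$ and $r$, and write $\theta=\theta_r$. Describe group $i$ by its counts $n_{ij}$ for the frequent values $j$, and by its numbers $c_{i\ell}$ of blocks of each size $\ell\le D$. These satisfy $\sum_jn_{ij}+\sum_\ell\ell c_{i\ell}=x_i$. Give the description the weight

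$$\alpha_i=\frac{x_i!}{\prod_jn_{ij}!\ \prod_\ell\ell!^{\,c_{i\ell}}\,c_{i\ell}!}\ \exp\Big(\theta+\frac{2\theta}{x_i}\sum_j\binom{n_{ij}}2\Big)\ \prod_\ell\kappa_i(\ell)^{c_{i\ell}},$$

where $j$ runs over the frequent values. The first factor counts the ways to place those values and form the blocks.

Describe each rare value $j$ by its counts $b_{j\ell}$, which satisfy $\sum_\ell\ell b_{j\ell}=y_j$. The descriptions are compatible when $\sum_in_{ij}=y_j$ for every frequent $j$, and
$$\sum_ic_{i\ell}=\sum_jb_{j\ell}=:C_\ell\qquad\text{for every }\ell.$$
By the proof of Lemma 2.1, the sketches with given compatible descriptions have total weight

$$\frac{\prod_jy_j!}{N!}\ \prod_\ell C_\ell!\ \prod_i\alpha_i\ \prod_{j\text{ rare}}\prod_\ell\frac1{b_{j\ell}!}. \tag{8}$$

It remains to express $m(S)$ through a few sums. Put
$$\begin{aligned}
U_0&=\sum_i\omega_i\Big(\sum_{j\text{ frequent}}n_{ij}^2+\sum_\ell\ell^2c_{i\ell}\Big),\\
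U_{\ell\ell'}&=\sum_i\omega_i\,c_{i\ell}\,(c_{i\ell'}-[\ell=\ell']),\\
V_{\ell\ell'}&=\sum_{j\text{ rare}}b_{j\ell}\,(b_{j\ell'}-[\ell=\ell']).
\end{aligned}$$
In a uniform element of $\Omega(S)$, two given distinct blocks of sizes $\ell$ and $\ell'$ share a value with probability $V_{\ell\ell'}/\big(C_\ell(C_{\ell'}-[\ell=\ell'])\big)$. Counting ordered pairs of records with equal values in each group, we get

$$m(S)=U_0+\sum_{\ell,\ell'}\frac{\ell\ell'\,U_{\ell\ell'}V_{\ell\ell'}}{C_\ell\,(C_{\ell'}-[\ell=\ell'])}. \tag{9}$$

Terms with zero denominator are omitted.

Now run two dynamic programs.

- The first adds one group at a time, with weights $\alpha_i$. It records the partial sums for the frequent totals, the $C_\ell$, $U_0$ and the $U_{\ell\ell'}$.
- The second adds one rare value at a time, with weights $\prod_\ell1/b_{j\ell}!$. It records the partial sums for the $C_\ell$ and the $V_{\ell\ell'}$.

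After the $U$ sums are multiplied by $N^2$, every recorded number is a nonnegative integer of size $N^{O(1)}$. Each program therefore has $N^{O(F+D^2)}$ states and transitions.

A pair of final states determines whether the descriptions are compatible. By (9), it also determines whether the sketches fit $(k,r)$. Summing (8) over the admissible pairs of final states gives the inner sum in (7). There are polynomially many pairs $(k,r)$, so we obtain $Z$.

To sample, choose $(k,r)$ and a pair of final states in proportion to their contribution. Trace both programs backward, and then place the frequent values and the blocks uniformly in each group.

All weights are sums and products of nonnegative numbers. The coefficients of $\kappa_i(\ell)$ are counts of connected graphs, which the usual recursion gives exactly in polynomial time. Thus polynomially many bits make all relative errors exponentially small. Q.E.D.

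### A.4 Estimating the Significance

A labeling may be covered several times, so we divide by its expected multiplicity
$$g(\sigma)=\sum_{r=0}^{R}\Pr\big(S_{\theta_r}\text{ fits }(\lfloor T(\sigma)\rfloor,r)\ \big|\ \sigma\big).$$

One trial of the algorithm has three steps.

1. Draw $(k,r,S)$ by Lemma 2.6.
2. Draw $\sigma$ uniformly from $\Omega(S)$, and compute $T(\sigma)$ exactly.
3. If $T(\sigma)\ge t$ and $\lfloor T(\sigma)\rfloor=k$, return
$$\zeta=\frac{Z\,e^{-\theta_r(T(\sigma)-k)}}{\max(g(\sigma),1/2)}.$$
Otherwise return $\zeta=0$.

By Lemma 2.1, an outcome $(k,r,S,\sigma)$ in which $S$ fits $(k,r)$ has probability
$$Z^{-1}\,\Pr(\sigma)\,e^{\theta_r(T(\sigma)-k)}\,\Pr(S_{\theta_r}=S\mid\sigma).$$
The exponential factors cancel, and so
$$E[\zeta]=\sum_{\sigma:\,T(\sigma)\ge t}\Pr(\sigma)\,\min(1,2g(\sigma)).$$
The factor $\min(1,2g(\sigma))$ is at least the conditional probability, given $\sigma$, that some sketch fits. Lemma 2.4 therefore gives
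$$\Big(1-\frac3{100N}\Big)p\ \le\ E[\zeta]\ \le\ p.$$

Also $0\le\zeta\le2Z$, so the variance of $\zeta$ is at most $2Zp$. By Lemma 2.5 this is at most $N^{O(1)}p^2$, with an exponent known from $\lambda$. By Chebyshev's inequality, the average of $N^{O(1)}$ trials is within $p/(4N)$ of $E[\zeta]$ with probability at least $0.9$.

Finally, $g(\sigma)$ is the mean of a variable between 0 and $R+1$. We can simulate this variable in polynomial time by drawing the clocks and evaluating (9). By Hoeffding's inequality, polynomially many simulations determine $g(\sigma)$ within $1/(100N)$ in all trials simultaneously, with probability at least $0.95$. Using these estimates changes each denominator by a relative amount at most $1/(50N)$.

Including the numerical errors, the total relative error is below $1/N$ with probability at least $3/4$. The running time is $N^{O(F+D^2)}$, which is the bound in Theorem 2.

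End of Proof.
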